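\documentclass[fleqn,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\VT}{V_{\mathsf{T}}}
\newcommand{\VS}{V_{\mathsf{S}}}
\newcommand{\VF}{V_{\mathsf{F}}}
\newcommand{\TM}{\mathsf{M}}
\newcommand{\wa}{\mathsf{a}}
\newcommand{\wb}{\mathsf{b}}
\newcommand{\eps}{\varepsilon}

\title{Undecidable survival of activity in mean-field networks\\ of identical stochastic spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A brief stimulus given to a resting neuronal network either fades or starts lasting activity. We ask whether the outcome can be predicted for the fully connected, purely excitatory network of identical discrete-time stochastic neurons of Brochini \emph{et al.}, in the limit of infinitely many neurons. For every rational leakage factor $0<\mu<1$ we construct a continuous monotone firing function, with finitely many linear-fractional pieces and rational coefficients, for which the outcome is undecidable. Each Turing machine corresponds to a square of two-pulse stimuli, which all die out if the machine halts and all survive otherwise. The survival probability of a uniformly random stimulus is an uncomputable number. The proof shows that every Lipschitz map of H\'enon type with a certain fixed Jacobian is, on a square, exactly an iterate of the mean-field equations for a suitable firing function. For $\mu=0$ the outcome is decidable. The functions we construct are staircases close to a sharp threshold, and they are not sigmoidal. For the monomial sigmoids we prove only that chaotic trajectories exist, at large gain and in a window of thresholds.
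\end{abstract}

\begin{quote}
\emph{Machines take me by surprise with great frequency.} Alan Turing (1950)~\cite{Turing1950}.
\end{quote}

\section*{Introduction}

Turing compared a mind to an atomic pile, and asked whether an injected idea fades or feeds a lasting chain of others~\cite{Turing1950}. Work on neuronal criticality has given this question a concrete form: stimulate a silent network and see whether it falls back into its absorbing state~\cite{Beggs2003,Kinouchi2006}. In a branching process one number, the branching ratio, tells whether survival is possible. Mean-field theory is expected to give similar criteria for spiking neurons.

Brochini \emph{et al.}~\cite{Brochini2016} pursued this program for a very simple spiking network. Its neurons are identical leaky integrators that fire at random~\cite{Gerstner1992,Galves2013}, with a probability $\Phi(V)$ given by their potential. They are coupled all to all by excitatory synapses. The authors derived mean-field equations for a general firing function $\Phi$ and leakage factor $\mu$, and found silent states, stationary activity and marginal cycles. They proposed to treat a general $\Phi$ by iterating the equations. They also stated that the solvable case $\mu=0$ already displays every behavior found for $\mu>0$; see also~\cite{Costa2017}. This suggests that some general rule should read $\Phi$ and the stimulus and return the fate of the network.

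What is known about related models does not exclude such a rule. Deterministic discrete-time integrate-and-fire networks are generically eventually periodic~\cite{Cessac2008}. A continuous-time stochastic version has periodic mean-field solutions~\cite{Cormier2021}, and collective chaos has been observed numerically with two populations~\cite{Olmi2010} or with delayed inhibition~\cite{Pazo2016}. Universal computation and undecidability are known for neural networks whose connections encode a program~\cite{Siegelmann1995,Maass1996,Blondel2001}. They are also known for piecewise affine maps of the plane~\cite{Moore1990,Koiran1994} and for specially built spin systems and fluid flows~\cite{Cubitt2015,Cardona2021}. None of these constructions applies to a network with one type of neuron and one synaptic weight.

We show first that no general rule exists for monotone firing functions. For each rational $0<\mu<1$, a single finitely described $\Phi$ makes the network a universal computer, in which extinction of the activity means that the computation has halted (Theorem~\ref{t.main}). The outcome is the same throughout an open set of stimuli. As a result the survival probability, a standard order parameter for systems with an absorbing state, is uncomputable. To our knowledge this is the first undecidability result for a homogeneous mean-field population of neurons.

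An approximate simulation would not suffice, because an unbounded tape has to be kept in ever finer digits of the activity. Our main tool is therefore an identity: an iterate of the mean-field equations can be made \emph{equal} to a prescribed map of H\'enon type (Theorem~\ref{t.henon}).

Second, we show that memory in the potential is responsible. For $\mu=0$ survival is decidable, and every trajectory approaches a fixed point or a 2-cycle (Theorem~\ref{t.zero}). For $0<\mu<1$ even the monomial functions of~\cite{Brochini2016} have chaotic trajectories, if they are steep and have a suitable threshold (Theorem~\ref{t.monomial}).

\section*{The Model}

There are $N$ neurons with potentials $V_i[t]$. Given the potentials, the spike indicators $X_i[t]\in\{0,1\}$ are independent, with means $\Phi(V_i[t])$. Then
\begin{equation}
V_i[t+1]=(1-X_i[t])\bigl(\mu V_i[t]+I[t]+W\rho_N[t]\bigr),\qquad \rho_N[t]=\frac1N\sum_{j=1}^N X_j[t].
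\label{e.model}
\end{equation}
Here $I[t]$ is an external input and $W/N>0$ is the common synaptic weight. By a choice of the unit of potential we take $W=1$.

A \emph{firing function} is a continuous nondecreasing $\Phi:\mathbb R\to[0,1]$ that vanishes up to a threshold $\VT>0$ and equals $1$ from a saturation potential $\VS$ on. We call it \emph{elementary} if it has finitely many pieces, with rational breakpoints, each a ratio of two polynomials of degree at most one with rational coefficients. We do not require $\Phi'$ to have a single maximum. That requirement defines the sigmoidal functions of~\cite{Brochini2016}.

Let $\eta_k[t]$ be the fraction of neurons with firing age $k$, and $U_k[t]$ their potential. The mean-field equations of~\cite{Brochini2016} are
\begin{align}
&\rho[t]=\sum_k\Phi(U_k[t])\,\eta_k[t],\qquad \eta_0[t+1]=\rho[t],\qquad U_0[t+1]=0,\label{e.mf1}\\
&\eta_{k+1}[t+1]=\bigl(1-\Phi(U_k[t])\bigr)\eta_k[t],\qquad U_{k+1}[t+1]=\mu U_k[t]+I[t]+\rho[t].\label{e.mf2}
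\end{align}
The network starts at rest, with $\eta_0[0]=1$ and $U_0[0]=0$, so only the ages $k\le t$ occur at time $t$.

A \emph{stimulus} is a pair of pulses $(I[0],I[1])\in[-1,1]^2$, followed by $I[t]=0$ for all $t\ge2$. It \emph{dies out} if $\rho[t]=0$ for all large $t$, and it \emph{survives} otherwise. The \emph{survival probability} $P_\infty$ is the probability that a uniformly distributed stimulus survives. A real number is \emph{computable} if an algorithm can approximate it to any requested accuracy.

\section*{Results}

\begin{theorem}\label{t.main}
Let $\mu\in(0,1)$ be rational and let $\delta>0$. There is an elementary firing function $\Phi$, with $\Phi(\VS-\delta)\le\delta$, that has the following properties.
\begin{itemize}
\item[(a)] An algorithm assigns to each Turing machine $\TM$ a square $R_\TM$ of stimuli, with rational corners and positive area. If $\TM$ halts on the empty tape, every stimulus in $R_\TM$ dies out. If it does not halt, every stimulus in $R_\TM$ survives. In particular, no algorithm decides whether a given rational stimulus survives.
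\item[(b)] The survival probability $P_\infty$ is not computable.
\end{itemize}
\end{theorem}

The bound on $\Phi$ says that the neuron is close to a deterministic one with threshold $\VS$. We may decrease $\delta$, and from now on we assume $\delta\le(1-\mu)/4$. The proof occupies the next five subsections.

\subsection*{Reduction to a map of the plane}

Let $I=0$ and put $q=1-\Phi$. Write $[a,b]$ for the state with three groups of neurons: mass $b$ at potential $0$, mass $a$ at potential $b$, and mass $1-a-b$ at potential $b+\mu a$. If $b+\mu a\ge\VS$, the oldest group fires entirely, and equations~(\ref{e.mf1}--\ref{e.mf2}) give
\begin{equation}
[a,b]\longmapsto[\,b,\;1-b-a\,q(b)\,].
\label{e.map}
\end{equation}
The next state is the same if the oldest group has any other potential above $\VS$.

On an interval where $q$ is constant, which we call a \emph{plateau}, this map is affine. Its matrix is
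\[
M(q)=\begin{pmatrix}0&1\\-q&-1\end{pmatrix}.
\]
Plateaus cannot amplify small differences, so some steps must use a sloped part of $\Phi$. There the product $a\,q(b)$ is nonlinear in both variables. We will cancel this effect with two sloped steps that multiply $a$ by reciprocal factors. Since $q$ is monotone, this requires that a deviation of $b$ change sign between the two steps. A run of plateaus will supply the change of sign.

\subsection*{A periodic orbit for $0<\mu<1$}

For a $P$-periodic positive sequence $(x_t)$ define
\begin{align*}
&q_t=\frac{1-x_t-x_{t+1}}{x_{t-1}},\qquad Z_t=x_t+\mu x_{t-1},\qquad M_t=M(q_t),\\
&C=M_3M_2M_1,\qquad B=M_{P-1}\cdots M_5,\qquad A=M_PBM_4C.
\end{align*}
The sequence is an orbit of~(\ref{e.map}) if $q(x_t)=q_t$ and $Z_t\ge\VS$ for all $t$.

\begin{lemma}\label{l.cycle}
Let $0<\mu<1$ and $0<\delta\le(1-\mu)/4$. There is a periodic sequence of rational numbers $x_t\in(1/4,3/8)$, of some period $P\ge8$, such that:
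\begin{itemize}
\item[(i)] $x_1,\dots,x_P$ are distinct, $x_s<x_t$ implies $q_s>q_t$, and $1-\delta<q_t\le q_2=1$ for all $t$;
\item[(ii)] $\max_s x_s<Z_2<Z_t$ for all $t\not\equiv2\pmod P$;
\item[(iii)] $B_{22}=0$;
\item[(iv)] the numbers $B_{12}$, $C_{22}$, $c=-B_{21}$, $\tau=\operatorname{tr}A$ and $\pi_1=c\,\bigl(q_1-(1-\mu)C_{21}/C_{22}\bigr)$ are positive.
\end{itemize}
\end{lemma}

\begin{proof}
For $1/4<q<1$ the eigenvalues of $M(q)$ are $\sqrt q\,e^{\pm i\vartheta}$, where $\cos\vartheta=-1/(2\sqrt q)$. Hence
\begin{equation}
\bigl(M(q)^{m-1}\bigr)_{22}=q^{(m-1)/2}\,\frac{\sin m\vartheta}{\sin\vartheta}.
\label{e.sin}
\end{equation}
Take $m\equiv4\pmod6$, and let $q_*$ correspond to $\vartheta_*=2\pi/3+\pi/(3m)$. Then $m\vartheta_*$ is an odd multiple of $\pi$. So $M_*=M(q_*)$ satisfies $M_*^m=-\lambda\,\mathrm{Id}$, with $\lambda=q_*^{m/2}$.

As $m\to\infty$, $q_*$ increases to $1$ and $\theta_*=1/(2+q_*)$ decreases to $1/3$. Fix $m$ with $q_*>1-\delta$ and $\theta_*<1/(3-\mu)$. Since $q_*>3/4$, we have $1/4<1-2\theta_*<\theta_*<3/8$.

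Let $P=m+4$ and $t_0=P/2+9/4$. For $\theta$ near $\theta_*$ and small $\alpha>0$ define a $P$-periodic sequence by
\[
x_t=\theta-\alpha(t-t_0)^2\quad(3\le t\le P+1),\qquad x_2=1-x_1-x_3.
\]
The activity thus follows a flat parabola and then dips for one step. All estimates below are uniform for $\theta$ near $\theta_*$.

\emph{Order.} The numbers $d=t-t_0$ lie in $\mathbb Z-1/4$, so their absolute values are distinct. The two largest occur at $t=3$ and $t=P+1$. Thus $x_2<x_3<x_1<x_t$ for $4\le t\le P$. Directly from the definitions,
\[
q_2=1,\qquad 1-q_3=\frac{x_4-x_1}{x_2}=\frac{\alpha(P-3)}{2x_2},\qquad 1-q_1=\frac{x_0-x_3}{x_0}=\frac{3\alpha(P-3)}{2x_0}.
\]
Since $x_0<3x_2$, we get $q_2>q_3>q_1$, and these three numbers tend to $1$ as $\alpha\to0$. For $4\le t\le P$, with $q=(1-2\theta)/\theta$,
\begin{align*}
q_t&=q+\frac\alpha\theta\bigl(d^2+(d+1)^2+q(d-1)^2\bigr)+O(\alpha^2)\\
&=q+\frac\alpha\theta\bigl((2+q)(d+\gamma)^2+\text{const}\bigr)+O(\alpha^2),\qquad \gamma=\frac{1-q}{2+q}.
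\end{align*}
Because $0<\gamma<1/4$, the numbers $|d+\gamma|$ are in the same strict order as the numbers $|d|$. This proves (i) for small $\alpha$.

As $\alpha\to0$ we have $Z_2\to1-2\theta+\mu\theta$ and $Z_3\to\theta+\mu(1-2\theta)$, while the other $Z_t$ tend to $(1+\mu)\theta$. So (ii) follows from $1/3<\theta<1/(3-\mu)$ and $\mu<1$.

\emph{Change of sign.} At $\alpha=0$ the entry $B_{22}$ is given by~(\ref{e.sin}), which changes sign at $\theta=\theta_*$. For each small $\alpha$ we can therefore choose $\theta$ with $B_{22}=0$, in such a way that $\theta\to\theta_*$ as $\alpha\to0$. In this limit
\[
C\to M(1)^3=\mathrm{Id},\qquad B\to-\lambda M_*^{-1}=\lambda\begin{pmatrix}1/q_*&1/q_*\\-1&0\end{pmatrix},\qquad A\to-\lambda M_*.
\]
The five numbers in (iv) tend to $\lambda/q_*$, $1$, $\lambda$, $\lambda$ and $\lambda$. Fix $\alpha$ so small that they are positive.

\emph{Rational values.} Write $B=M_{P-1}B'$, so that $B_{22}=-q_{P-1}B'_{12}-B'_{22}$. The matrix $B'$ does not depend on $x_P$. Also $B'_{12}\to-\lambda/q_*^2$, so we may assume $B'_{12}\neq0$. Condition (iii) is then a nondegenerate linear equation for $x_P$. Replace $x_1,x_3,\dots,x_{P-1}$ by close rational numbers, solve this equation for $x_P$, and put $x_2=1-x_1-x_3$. This preserves (iii) and $q_2=1$. The remaining conditions are strict inequalities and persist.
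\end{proof}

\subsection*{Exact H\'enon maps}

Given $K>0$ and a function $\psi$, the map of H\'enon type~\cite{Henon1976} with Jacobian $K$ is
\begin{equation}
H(s,v)=\bigl(v,\;\psi(v)-Ks\bigr).
\label{e.henon}
\end{equation}
In the next theorem $\psi$ need not be monotone or small.

\begin{theorem}\label{t.henon}
Let $0<\mu<1$, $0<\delta\le(1-\mu)/4$ and $I=0$. There are an integer $L$ and a rational $K\in(0,1)$ with the following property. For every Lipschitz function $\psi$ on $[-1,1]$ there are a firing function $\Phi$ and an affine bijection $\iota(s,v)=[a,b]$ of the plane such that:
\begin{itemize}
\item[(a)] If $|s|,|v|\le1$, the state $\iota(s,v)$ becomes $\iota(H(s,v))$ after $L$ steps, and $\rho>1/4$ at each step.
\item[(b)] If $|s|\le1$ and $2\le v\le3$, the activity started from $\iota(s,v)$ dies out.
\item[(c)] $\Phi(1/4)=0$ and $\VS<3/4$. There is $\VF\in(\VS-\delta,\VS)$ such that $\Phi(\VF)<\delta$ and $\Phi$ is linear on $[\VF,\VS]$. The states $[a,b]=\iota(s,v)$ with $|s|,|v|\le1$ satisfy $1/4<a,b<3/8$, $a<\VF$ and $b+\mu a\ge\VS$.
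\end{itemize}
If $\mu$ is rational and $\psi$ is piecewise linear with rational data, then $\Phi$ is elementary and $\iota$ has rational coefficients.
\end{theorem}

\begin{proof}
Take the sequence of Lemma~\ref{l.cycle}. Put $\kappa=\det A=q_1\cdots q_P$, $K=\kappa^2$ and $L=2P$. We follow an orbit $x_t+u_t$ of~(\ref{e.map}), where \emph{step $t$} takes $(u_{t-1},u_t)$ to $(u_t,u_{t+1})$. Steps $1,\dots,P$ form a \emph{round}. The condition on the oldest group is checked in part~4.

\emph{1. One round.} For $t\neq4,P$ let $q=q_t$ on a small fixed interval around $x_t$. These intervals are closed and disjoint, have rational endpoints, lie below $Z_2$, and avoid $x_4$ and $x_P$. On them step $t$ is multiplication by $M_t$. Near the two remaining points put
\begin{equation}
q(x_4+y)=\frac{q_4}{g(y)},\qquad q(x_P-cy)=q_P\,g(y),
\label{e.pair}
\end{equation}
where $g$ is a positive increasing function, to be chosen. Since $c>0$, both formulas make $q$ decreasing.

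The first three steps give $(u_3,u_4)=C(u_0,u_1)$. Write $y=u_4$. Step 4 gives
\[
u_5=-y-\frac{q_4(x_3+u_3)}{g(y)}+q_4x_3.
\]
Next $(u_{P-1},u_P)=B(y,u_5)$. As $B_{22}=0$, we obtain $u_P=-cy$ and
\[
x_{P-1}+u_{P-1}=E+ey-\frac{B_{12}\,q_4(x_3+u_3)}{g(y)},
\]
where $E=x_{P-1}+B_{12}q_4x_3>0$ and $e=B_{11}-B_{12}$. Step $P$ multiplies this quantity by $q(x_P+u_P)=q_Pg(y)$, which cancels the denominator:
\[
u_{P+1}=cy+q_PB_{12}q_4u_3-q_P\bigl((E+ey)g(y)-E\bigr).
\]
We write $g$ in the form
\begin{equation}
g(y)=1+\frac{\chi(y)}{E+ey}.
\label{e.g}
\end{equation}
For $\chi=0$ the round is multiplication by $A$. In general it is multiplication by $A$, followed by the subtraction of $q_P\chi(y)$ from the second coordinate.

Since $C_{22}\neq0$, the numbers $r=-u_0/c$ and $y=C_{21}u_0+C_{22}u_1$ are linear coordinates. The value of $r$ after the round is $-u_P/c=y$. In these coordinates $A$ therefore has first row $(0,1)$. Its trace and determinant show that its second row is $(-\kappa,\tau)$. So the round is exactly
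\begin{equation}
(r,y)\longmapsto\bigl(y,\;f(y)-\kappa r\bigr),\qquad f(y)=\tau y-q_PC_{22}\,\chi(y).
\label{e.round}
\end{equation}

\emph{2. Two rounds.} Monotonicity of $g$ restricts the slope of $f$ from above. A second round removes this restriction. Put $\pi_2=(1-\mu)/C_{22}$, and fix a rational
\[
\beta\ge\max\bigl\{2(\operatorname{Lip}\psi+2)/\tau,\;16\pi_1/\pi_2\bigr\}.
\]
For a small rational $\eps>0$ define
\begin{align*}
f(-\eps+w)&=(1+\kappa)\eps-\beta w &&\text{for }|w|\le4\eps^2/\beta,\\
f(\eps+\eps^2v)&=-(1+\kappa)\eps-\eps^2\bigl(\psi(v)+2\kappa v\bigr)/\beta &&\text{for }|v|\le1,
\end{align*}
and let $f$ be linear between these two intervals. Define $\iota(s,v)$ as the state $[x_0+u_0,x_1+u_1]$ with coordinates
\begin{equation}
(r,y)=\bigl(\eps+\eps^2s,\;-\eps-\eps^2(v+\kappa s)/\beta\bigr).
\label{e.iota}
\end{equation}
For $|s|\le1$ and $|v|\le3$, the map~(\ref{e.round}) sends this point to
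\begin{equation}
\bigl(-\eps-\eps^2(v+\kappa s)/\beta,\;\eps+\eps^2v\bigr).
\label{e.half}
\end{equation}
If $|v|\le1$, a second application gives
\[
\bigl(\eps+\eps^2v,\;-\eps-\eps^2\bigl(\psi(v)-\kappa^2s+\kappa v\bigr)/\beta\bigr).
\]
This is~(\ref{e.iota}) at the point $H(s,v)$. All the deviations $u_t$ met along the way are $O(\eps)$. For small $\eps$ the plateau steps therefore take place on their plateaus.

\emph{3. Monotonicity.} On its three pieces $f$ has slope $-\beta$, slope $-(1+\kappa)+O(\eps)$, and slope at most $\tau/2$. By~(\ref{e.round}), $\chi'\ge\tau/(2q_PC_{22})$ almost everywhere, while $\chi=O(\eps)$. For small $\eps$ the function~(\ref{e.g}) is thus increasing, and $g=1+O(\eps)$.

We have now defined $q$ on $P$ disjoint intervals. On the one that contains $x_t$ it is nonincreasing and equals $q_t+O(\eps)$. Interpolate linearly between the intervals, and put $q=1$ to the left of the lowest one, which contains $x_2$. By (i), $\Phi=1-q$ is nondecreasing and less than $\delta$ up to the end of the highest interval.

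\emph{4. Saturation.} At step $t$ the oldest group has potential $Z_t+u_t+\mu u_{t-1}$. For $t\neq2$ this exceeds $Z_2$, by (ii). At step 2 it equals
\[
Z_2-(1-\mu)u_1-q_1u_0=Z_2+\pi_1r-\pi_2y.
\]
In the first round this also exceeds $Z_2$, by~(\ref{e.iota}). In the second round, by~(\ref{e.half}), it equals
\[
Z_2-(\pi_1+\pi_2)\eps-\pi_2\eps^2(v+\zeta),\qquad \zeta=\frac{\pi_1(v+\kappa s)}{\pi_2\beta},\qquad|\zeta|\le\frac14.
\]
Define
\[
\VS=Z_2-(\pi_1+\pi_2)\eps-\tfrac54\pi_2\eps^2,\qquad \VF=\VS-\tfrac12\pi_2\eps^2.
\]
For small $\eps$ all the intervals of part~3 lie below $\VF$. Continue $\Phi$ as a constant up to $\VF$, then linearly up to $\Phi(\VS)=1$, and then as $1$. If $|s|,|v|\le1$, the oldest group has potential at least $\VS$ at all $2P$ steps. So~(\ref{e.map}) applies throughout, and (a) and (c) follow.

If $2\le v\le3$, the map~(\ref{e.map}) applies until step 2 of the second round. At that moment all three groups have potential at most $\VF$. Let $Y$ be the largest potential of a nonempty group. While $Y\le\VF$ we have $\rho\le\Phi(\VF)$, so the next value of $Y$ is at most $\mu Y+\Phi(\VF)$. Since $\Phi(\VF)/(1-\mu)<1/4<\VF$, the value $Y$ stays below $\VF$ and eventually falls below $1/4$. From then on $\rho=0$. This proves (b).

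Finally, if $\psi$ is piecewise linear, so is $\chi$. Then both $g$ and $1/g$ are piecewise linear-fractional. For rational data all constants in the construction are rational.
\end{proof}

\subsection*{Turing machines inside H\'enon maps}

We store the two halves of a tape in the digits of two coordinates, as in~\cite{Moore1990,Koiran1994}. The map~(\ref{e.henon}) is injective and contracts area, so the machine may not erase information and must keep lengthening its tape. We meet both demands by making it record its moves, following an idea of Bennett~\cite{Bennett1973}.

\begin{lemma}\label{l.machine}
For every rational $K\in(0,1)$ there are a continuous piecewise linear function $\psi$ on $[-1,1]$, with rational data, and an algorithm with the following property. To each Turing machine $\TM$ the algorithm assigns a rectangle $S_\TM\subset[-1,1]^2$, with rational corners and positive area. If $\TM$ does not halt on the empty tape, every $H$-orbit from $S_\TM$ stays in $[-1,1]^2$. If it halts, every such orbit stays in $[-1,1]^2$ until it lands in $[-1,1]\times[2,3]$.
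\end{lemma}

\begin{proof}
\emph{1. A machine that takes notes.} Fix a universal machine with state set $Q$, alphabet $\Sigma$ and a single halting state $h$. By duplicating states we may assume that each state $i$ is always entered by a move in the same direction $\sigma_i=\pm1$.

A configuration is a triple $(i,\wb,\wa)$. The word $\wa$ lists the scanned cell and the cells beyond it in direction $\sigma_i$. The word $\wb$ lists the cells in the opposite direction. Each word ends with a marker $\#$, which stands for the blank remainder of the tape. The words may also contain \emph{notes}, which are the new letters in $Q\sqcup\bigl(Q\times(\Sigma\cup\{\#\})\bigr)$.

For $i\neq h$ and each letter $d$ we define a \emph{rule} $(i,d)$, consisting of a new state $i'$ and a two-letter word $w=w_1w_2$.
\begin{itemize}
\item If $d$ is a note, then $i'=i$, $w_1=i$ and $w_2=d$.
\item Otherwise let the machine in state $i$ read $d$, with $\#$ read as a blank. Then $i'$ is its next state, $w_1=(i,d)$, and $w_2$ is the symbol it writes.
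\end{itemize}
Different rules have different words $w$. The rule $(i,d)$ applies when $\wa$ begins with $d$. Let $\wa^-$ be $\wa$ without its first letter if $d\neq\#$, and let $\wa^-=\wa$ if $d=\#$. The next configuration is
\[
(i',\,w\wb,\,\wa^-)\quad\text{if }\sigma_{i'}=\sigma_i,\qquad\qquad (i',\,w\wa^-,\,\wb)\quad\text{if }\sigma_{i'}=-\sigma_i.
\]
After deleting all notes, rules of the first kind change nothing, and rules of the second kind are the moves of the machine. Rules of the first kind shorten $\wa$, so only finitely many of them occur in a row. Hence this system reaches $h$ exactly when the machine does.

\emph{2. Configurations as points.} Number the letters $0,\dots,D-1$. Choose $n\ge4$ with $\Lambda=K^{-n}\ge2D$. Give each word the value $\|d\wa\|=d+\|\wa\|/\Lambda$. The empty word behind each marker is given an arbitrary value in $[0,D]$, which travels with that marker. All values lie in $[0,D]$, and $\|d\wa\|\in[d,d+D/\Lambda]$. Represent $(i,\wb,\wa)$ by the point
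\[
s=o_i+\sigma_i\|\wb\|,\qquad v=o'_i+\|\wa\|.
\]
The offsets are integers such that the intervals $[o_i-D,o_i+D]$ for $i\in Q$ and $[o_i',o_i'+D]$ for $i\neq h$ are pairwise disjoint. The offset $o'_h$ is chosen last.

The rule $(i,d)$ acts on the rectangle $(o_i+\sigma_i[0,D])\times(o'_i+[d,d+D/\Lambda])$ by an affine map. Put $j=1$ if $d\neq\#$ and $j=2$ if $d=\#$. The linear part of this map is
\[
\begin{pmatrix}\Lambda^{-2}&0\\0&\Lambda^{2-j}\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}0&-\sigma_i\Lambda^{-j}\\ \sigma_i&0\end{pmatrix}.
\]
In both cases the determinant is $K^\ell$, with $\ell=jn\ge4$. On the image of the rectangle, the first coordinate lies in
\begin{equation}
o_{i'}+\sigma_{i'}\bigl(w_1+w_2/\Lambda+[0,D]/\Lambda^2\bigr).
\label{e.image}
\end{equation}
The intervals~(\ref{e.image}) of different rules are disjoint, because their words $w$ differ. They are also disjoint from the $v$-ranges of the rectangles, which are disjoint from each other.

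\emph{3. Rules as products of H\'enon steps.} Let $J(p)=\bigl(\begin{smallmatrix}0&1\\-K&p\end{smallmatrix}\bigr)$. The product $J(p_2)J(p_1)J(p_0)$ has first row $(-Kp_1,\;p_0p_1-K)$. Changing $p_2$ adds an arbitrary multiple of the first row to the second. So every rational matrix with determinant $K^3$ and nonzero top left entry is such a product, with rational $p_0,p_1,p_2$.

If $G$ is rational with determinant $K^\ell$ and $\ell\ge4$, then $G\,J(0)^{4-\ell}J(p)^{-1}$ has determinant $K^3$. Its top left entry vanishes for at most one $p$, because the first column of $J(p)^{-1}$ is $(p/K,1)$. Hence $G$ is a product $J(p_{\ell-1})\cdots J(p_0)$ with rational $p_k$.

For each rule we thus obtain affine functions $v_{-1}=s$, $v_0=v$, $v_1,\dots,v_\ell$ on its rectangle. The pair $(v_{\ell-1},v_\ell)$ is the action of the rule, and for suitable constants $c_k$,
\[
v_{k+1}+Kv_{k-1}=p_kv_k+c_k\qquad(0\le k<\ell).
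\]
The constant terms of $v_1,\dots,v_{\ell-2}$ are free, since changing them only changes the $c_k$. Choose them rational, and such that the ranges of $v_0,\dots,v_{\ell-1}$, over all rules, are pairwise disjoint. Part~2 has already ensured this for $v_0$ and $v_{\ell-1}$.

Let $R\ge D$ be an integer that bounds $|v_{-1}|,\dots,|v_{\ell-1}|$ for all rules, and set $o'_h=2R$. This choice affects only some of the functions $v_\ell$ and constants $c_{\ell-1}$. Define $\psi(v)=p_kv+c_k$ on the range of $v_k$, and extend $\psi$ to a continuous piecewise linear function on $[-R,R]$.

Now $H^\ell$ carries out each rule. The orbit stays in $[-R,R]^2$ until the state $h$ is reached, and at that moment it lies in $[-R,R]\times[2R,3R]$. Divide both coordinates by $R$. Let $S_\TM$ represent the initial configuration with input $\TM$, as the two values behind the markers range over $[0,D]$.
\end{proof}

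\subsection*{Survival of a stimulus}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Take $K$ from Theorem~\ref{t.henon}, then $\psi$ from Lemma~\ref{l.machine}, and then $\Phi$ and $\iota$ from Theorem~\ref{t.henon}. Activity started from a state in $\iota(S_\TM)$ dies out if $\TM$ halts, and stays above $1/4$ otherwise.

(a) We must reach these states from rest. A stimulus produces
\[
\rho[1]=a=\Phi(I[0]),\qquad \rho[2]=b=(1-a)\Phi(V),\qquad V=\mu I[0]+I[1]+a.
\]
At time 3 the state is $[a,b]$, except that the oldest group has potential $b+\mu V$.

Let $[a,b]$ be the image under $\iota$ of the center of $S_\TM$. Both $a$ and $b/(1-a)$ lie in $(\delta,1)$. So the equations above have a rational solution with $I[0],V\in(\VF,\VS)$. By Theorem~\ref{t.henon}(c), this stimulus lies in the interior of $[-1,1]^2$. Moreover $V>a$, so $b+\mu V>b+\mu a\ge\VS$. From time 4 on, the network thus evolves as it would from $[a,b]$.

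By continuity, all stimuli in a small square around this one satisfy $V>a$ and $[a,b]\in\iota(S_\TM)$. Such a square can be found by halving its side until Tarski's procedure (see Methods) confirms these two conditions. This is $R_\TM$.

(b) For $t\ge2$ let $\mathcal E_t$ be the set of stimuli for which $U_k[t]<1/4$ for all $k\le t$. For such stimuli there is no firing from time $t$ on, and $\mathcal E_t\subset\mathcal E_{t+1}$. Conversely, if the activity dies out, all potentials decay to $0$. So the set of stimuli that die out is $\mathcal E=\bigcup_t\mathcal E_t$. Each $\mathcal E_t$ is semialgebraic, with a description that can be computed from $t$.

Suppose that $P_\infty$, and hence the area of $\mathcal E$, were computable. Given $\TM$, we could then find $t$ such that $\mathcal E\setminus\mathcal E_t$ has smaller area than $R_\TM$. If $\TM$ halts, then $R_\TM\subset\mathcal E$, so $R_\TM$ meets $\mathcal E_t$. If it does not halt, $R_\TM$ is disjoint from $\mathcal E_t$. Tarski's procedure tells these cases apart. We would have solved the halting problem, which is impossible~\cite{Turing1937}.
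\end{proof}

The last argument is the one used for Chaitin's halting probability~\cite{Chaitin1975}.

\subsection*{Large finite networks}

Let $T_N$ be the time of the last spike of the stochastic network~(\ref{e.model}), started at rest. We set $T_N=0$ if there is no spike, and $T_N=\infty$ if there is no last one.

\begin{corollary}
Take $\mu$ and $\Phi$ as constructed for Theorem~\ref{t.main}, and a stimulus in $R_\TM$. If $\TM$ halts, there is $t$ such that $\mathbb P(T_N\le t)\to1$ as $N\to\infty$. Otherwise $T_N\to\infty$ in probability. For a uniformly random stimulus,
\[
\lim_{t\to\infty}\liminf_{N\to\infty}\mathbb P(T_N>t)=\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb P(T_N>t)=P_\infty .
\]
\end{corollary}

\begin{proof}
Fix any stimulus. Neurons of equal firing age have equal potentials. Given the past, the number of spikes in each age group is binomial, and its variance after division by $N$ is at most $1/N$. Since $\Phi$ is continuous, induction on $t$ shows that the masses and potentials of the groups converge in probability to the solution of~(\ref{e.mf1}--\ref{e.mf2}).

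For a stimulus in $\mathcal E_t$, all potentials at time $t$ are therefore below $1/4$ with probability tending to one, and then $T_N\le t$. For a surviving stimulus, $\rho[t]>0$ at arbitrarily late times, so $T_N\to\infty$ in probability. Averaging over stimuli, both the lower and the upper limit in $N$ lie between $P_\infty$ and $1-\operatorname{area}(\mathcal E_t)/4$. The latter tends to $P_\infty$.
\end{proof}

\subsection*{The case $\mu=0$}

\begin{theorem}\label{t.zero}
Let $\mu=0$. For every firing function and every stimulus, $\rho[t]$ approaches a fixed point or a 2-cycle. There is an algorithm that, given an elementary firing function and a rational stimulus, decides whether the stimulus survives.
\end{theorem}

\begin{proof}
For $t\ge2$ we have $\rho[t+1]=F(\rho[t])$, with $F(x)=(1-x)\Phi(x)$. The function $x+F(x)=1-(1-x)q(x)$ is nondecreasing.

Consider a cycle of $F$ with least point $a$ and greatest point $b$, and let $z$ be its point with $F(z)=a$. Every point $x\le z$ of the cycle satisfies $F(x)\le a+z-x\le z$. These points form an invariant set, so $z=b$ and $F(b)=a$. In the same way $F(a)=b$. All cycles therefore have length at most two, and $G=F\circ F$ has no cycle of length two. By Coppel's theorem (see Methods), $z_n=G^n(\rho[2])$ converges to a limit $z_*$.

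Let $\Phi$ be elementary, and suppose the stimulus survives. Then $z_*>0$, since $F$ vanishes near $0$. We claim that some $z_n$ lies in a closed interval $J$ with $0\notin J$ and $G(J)\subset J$. If the sequence is eventually constant, take $J=\{z_*\}$. Otherwise $G$ is strictly monotone near $z_*$ on each side that the sequence visits infinitely often. If $G$ increases on such a side, the sequence eventually stays there and is monotone, and the interval between $z_n$ and $z_*$ works for large $n$. In the remaining case $G$ decreases on both sides. Then $z_{n+2}$ lies between $z_n$ and $z_*$ for large $n$, and the interval between $z_n$ and $z_{n+1}$ works.

Such an interval proves survival, and for each $n$ its existence can be tested by Tarski's procedure. The algorithm computes $z_0,z_1,\dots$ until it finds either $z_n=0$ or such an interval.
\end{proof}

\subsection*{Monomial firing functions with $\mu>0$}

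The monomials of~\cite{Brochini2016} are $\Phi(V)=(\Gamma(V-\VT))^r$ on $[\VT,\VS]$, where $\VS=\VT+1/\Gamma$ and $r>0$. They have no plateaus between $\VT$ and $\VS$, so the construction above does not apply to them. They do admit the one-step dips used in Lemma~\ref{l.cycle}, and these can be placed almost at will.

\begin{theorem}\label{t.monomial}
Let $0<\mu<1$, $I=0$ and $1/3<\VT<1/(3-\mu)$. Let the firing function be strictly increasing on $[\VT,\VS]$, with $w=\VS-\VT$ so small that
\begin{equation}
(3-\mu)\VS\le1,\qquad w\le\mu(1-2\VS),\qquad \frac{w}{1-2\VS}\le\frac{3\VT-1}{\VS}.
\label{e.steep}
\end{equation}
Let $\mathcal Z\subset\mathbb Z$ be any set whose elements are at least $4$ apart. Then equations~(\ref{e.mf1}--\ref{e.mf2}) have a solution, defined for all $t\in\mathbb Z$, with $\rho[t]\in[1-2\VS,1-2\VT]$ for $t\in\mathcal Z$ and $\rho[t]\in[\VT,\VS]$ for $t\notin\mathcal Z$.
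\end{theorem}

\begin{proof}
We solve for the whole orbit at once, as in the anti-integrable method~\cite{Aubry1990}. Let $\Phi^{-1}$ be the inverse of $\Phi$ on $[\VT,\VS]$, and put $\varphi=w/(1-2\VS)\le1$ and $x^\dagger=\Phi^{-1}(\varphi)$. For $t\notin\mathcal Z$ let $x_t$ range over $[\VT,x^\dagger]$ if $t$ is adjacent to $\mathcal Z$, and over $[x^\dagger,\VS]$ otherwise. For $z\in\mathcal Z$ put $x_z=1-x_{z-1}-x_{z+1}$. Define
\[
\varphi_t=\frac{x_{t-1}+x_t+x_{t+1}-1}{x_{t-1}}.
\]
If $t=z\pm1$, the numerator is $x_{z\pm2}-x_{z\mp1}\in[0,w]$, and the denominator is at least $1-2\VS$. So $\varphi_t\in[0,\varphi]$. For the other $t\notin\mathcal Z$ we have $\varphi\le(3\VT-1)/\VS\le\varphi_t\le1$.

The continuous map $(x_t)\mapsto(\Phi^{-1}(\varphi_t))$ thus sends the product of our intervals into itself, and it has a fixed point. At the fixed point $\Phi(x_t)=\varphi_t$ for $t\notin\mathcal Z$. The same holds for $t\in\mathcal Z$, where both sides vanish. This is the recurrence~(\ref{e.map}).

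It remains to check that $x_t+\mu x_{t-1}\ge\VS$. For $t\in\mathcal Z$ the left side is at least $1-(2-\mu)\VS$. For the other $t$ it is at least $\VT+\mu(1-2\VS)$. The first two inequalities in~(\ref{e.steep}) finish the proof.
\end{proof}

For example, take $\mu=3/4$, $\VT=0.4$, $\Gamma=25$ and any $r>0$. The activity can stay in $[0.40,0.44]$ and drop into $[0.12,0.20]$ at any prescribed times at least four steps apart. The number of such patterns grows exponentially with their length, so the dynamics has positive topological entropy. By Theorem~\ref{t.zero}, nothing of this kind occurs for $\mu=0$. We do not claim that these trajectories form an attractor.

\section*{Discussion}

{\bf Turing's question:}
In the network of Theorem~\ref{t.main}, asking whether a disturbance dies away is as hard as asking whether a program halts. Iterating the mean-field equations will confirm extinction when it occurs, but no method confirms survival in every case. Nor is there a computable function of a rational stimulus that bounds the duration of the responses that do die out, since such a bound would turn iteration into a decision procedure.

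{\bf Where the program is stored:}
In the earlier neural constructions~\cite{Siegelmann1995,Maass1996} it is stored in the connections. Here all neurons and all synapses are alike, and during the computation only three firing ages are occupied. The function $\Phi$ can be read as the distribution function of a random threshold, so the universal machine is stored in the law of the noise. This noise can be weak: the neuron may fire with probability at most $\delta$ until it is within $\delta$ of a sharp threshold.

{\bf The role of the leak:}
With $\mu=0$ a neuron's potential reflects only the last step of activity, and the dynamics is one-dimensional. Any $0<\mu<1$ lets $\Phi$ distinguish two ages among the neurons able to fire, which gives the map~(\ref{e.map}). Theorems~\ref{t.zero} and~\ref{t.monomial} show that the case $\mu=0$ does not exhaust the behaviors of the model, even within the monomial family with $\VT>0$.

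{\bf Limitations:}
Our firing function is designed for the purpose, and we make no claim that real neurons have one like it. The squares $R_\TM$ give tolerance to errors in the stimulus, but they are very small, and $\Phi$ and $W$ must be exact. The limit $N\to\infty$ is taken before the limit of long times. A fixed finite network follows the computation only until its fluctuations reach the scale of the digits in use. Our results concern static gains, and say nothing about self-organized criticality with dynamic gains.

{\bf Open problems:}
Is survival undecidable for some elementary firing function that is sigmoidal? Is it decidable for the linear saturating function? One may also ask whether the existence of an active phase, from any initial state, can be decided, and whether Theorem~\ref{t.main} has an analogue in continuous time.

\section*{Methods}

No simulation or numerical computation enters the proofs. Besides the existence of universal machines and the undecidability of halting~\cite{Turing1937}, we used three standard tools.

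{\bf Real algebra:}
Tarski's procedure decides any first-order statement about the real numbers that is built from polynomial inequalities with rational coefficients~\cite{Basu2006}. The boundary of a planar semialgebraic set has area zero. The area of a bounded one, defined over the rationals, can therefore be computed by counting the grid squares that lie in it and those that meet it. A continuous semialgebraic function of one variable is constant or strictly monotone on a small interval on each side of any point.

{\bf Interval maps:}
Coppel's theorem~\cite{Coppel1955} states that if a continuous map of a compact interval into itself has no cycle of length two, then every orbit converges.

{\bf Fixed points:}
By the Schauder--Tychonoff theorem, every continuous map of a countable product of compact intervals into itself has a fixed point.

\begin{thebibliography}{99}

\bibitem{Turing1950} Turing, A.~M. Computing machinery and intelligence. \emph{Mind} \textbf{59}, 433--460 (1950).

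\bibitem{Beggs2003} Beggs, J.~M. \& Plenz, D. Neuronal avalanches in neocortical circuits. \emph{J. Neurosci.} \textbf{23}, 11167--11177 (2003).

\bibitem{Kinouchi2006} Kinouchi, O. \& Copelli, M. Optimal dynamical range of excitable networks at criticality. \emph{Nat. Phys.} \textbf{2}, 348--351 (2006).

\bibitem{Brochini2016} Brochini, L., Costa, A.~A., Abadi, M., Roque, A.~C., Stolfi, J. \& Kinouchi, O. Phase transitions and self-organized criticality in networks of stochastic spiking neurons. \emph{Sci. Rep.} \textbf{6}, 35831 (2016).

\bibitem{Gerstner1992} Gerstner, W. \& van Hemmen, J.~L. Associative memory in a network of `spiking' neurons. \emph{Network} \textbf{3}, 139--164 (1992).

\bibitem{Galves2013} Galves, A. \& L\"ocherbach, E. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. \emph{J. Stat. Phys.} \textbf{151}, 896--921 (2013).

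\bibitem{Costa2017} Costa, A.~A., Brochini, L. \& Kinouchi, O. Self-organized supercriticality and oscillations in networks of stochastic spiking neurons. \emph{Entropy} \textbf{19}, 399 (2017).

\bibitem{Cessac2008} Cessac, B. A discrete time neural network model with spiking neurons. \emph{J. Math. Biol.} \textbf{56}, 311--345 (2008).

\bibitem{Cormier2021} Cormier, Q., Tanr\'e, E. \& Veltz, R. Hopf bifurcation in a mean-field model of spiking neurons. \emph{Electron. J. Probab.} \textbf{26} (2021). arXiv:2008.11116.

\bibitem{Olmi2010} Olmi, S., Politi, A. \& Torcini, A. Collective chaos in pulse-coupled neural networks. \emph{EPL} \textbf{92}, 60007 (2010).

\bibitem{Pazo2016} Paz\'o, D. \& Montbri\'o, E. From quasiperiodic partial synchronization to collective chaos in populations of inhibitory neurons with delay. \emph{Phys. Rev. Lett.} \textbf{116}, 238101 (2016).

\bibitem{Siegelmann1995} Siegelmann, H.~T. \& Sontag, E.~D. On the computational power of neural nets. \emph{J. Comput. Syst. Sci.} \textbf{50}, 132--150 (1995).

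\bibitem{Maass1996} Maass, W. Lower bounds for the computational power of networks of spiking neurons. \emph{Neural Comput.} \textbf{8}, 1--40 (1996).

\bibitem{Blondel2001} Blondel, V.~D., Bournez, O., Koiran, P. \& Tsitsiklis, J.~N. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. Syst. Sci.} \textbf{62}, 442--462 (2001).

\bibitem{Moore1990} Moore, C. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} \textbf{64}, 2354--2357 (1990).

\bibitem{Koiran1994} Koiran, P., Cosnard, M. \& Garzon, M. Computability with low-dimensional dynamical systems. \emph{Theor. Comput. Sci.} \textbf{132}, 113--128 (1994).

\bibitem{Cubitt2015} Cubitt, T.~S., Perez-Garcia, D. \& Wolf, M.~M. Undecidability of the spectral gap. \emph{Nature} \textbf{528}, 207--211 (2015).

\bibitem{Cardona2021} Cardona, R., Miranda, E., Peralta-Salas, D. \& Presas, F. Constructing Turing complete Euler flows in dimension 3. \emph{Proc. Natl. Acad. Sci. USA} \textbf{118}, e2026818118 (2021).

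\bibitem{Henon1976} H\'enon, M. A two-dimensional mapping with a strange attractor. \emph{Commun. Math. Phys.} \textbf{50}, 69--77 (1976).

\bibitem{Bennett1973} Bennett, C.~H. Logical reversibility of computation. \emph{IBM J. Res. Dev.} \textbf{17}, 525--532 (1973).

\bibitem{Turing1937} Turing, A.~M. On computable numbers, with an application to the Entscheidungsproblem. \emph{Proc. London Math. Soc.} (2) \textbf{42}, 230--265 (1937).

\bibitem{Chaitin1975} Chaitin, G.~J. A theory of program size formally identical to information theory. \emph{J. ACM} \textbf{22}, 329--340 (1975).

\bibitem{Aubry1990} Aubry, S. \& Abramovici, G. Chaotic trajectories in the standard map: the concept of anti-integrability. \emph{Physica D} \textbf{43}, 199--219 (1990).

\bibitem{Basu2006} Basu, S., Pollack, R. \& Roy, M.-F. \emph{Algorithms in Real Algebraic Geometry}, 2nd edn (Springer, 2006).

\bibitem{Coppel1955} Coppel, W.~A. The solution of equations by iteration. \emph{Proc. Cambridge Philos. Soc.} \textbf{51}, 41--43 (1955).

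\end{thebibliography}

\end{document}
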